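# A Complexity Dichotomy for Shelflisting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller orders products on a shelf to maximize the profit from buyers whose choices depend on that order. We determine the complexity of this problem for every family of deterministic or stochastic choice rules, assuming that each buyer responds only to the relative order of the products she considers and that any rule may be attached to any products. If all rules show a pure primacy effect, or all show a pure recency effect, sorting by profit is optimal. For every other family, it is NP-hard to approximate the optimum within some constant factor, even with two profit levels. We also prove a dichotomy for a seller who may leave products off the shelf. For finitely many product types and rules, we prove one for a seller who also sets prices or other attributes from a fixed finite menu.

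*JEL* Classification Number: C61; D01; D11; D21

## 1. Introduction

Order effects have been studied from both sides of the counter. Choice theory asks which procedures a consumer may use to choose from a list and how demanding they are (cf. Rubinstein and Salant, 2006; Salant, 2011). Work on product ranking fixes a model of the consumer and looks for the seller's best list (cf. Chen et al., 2020; El Housni and Udwani, 2023; Masatlioglu and Vu, 2026).

Yang and Dimitrov (2016) connect the two sides by asking how the seller's computational burden depends on the buyers' procedure. They examine rational, satisficing, and successive choice. In each of their easy cases, sorting by profit yields an optimal list, while their hard cases rest on constructions tailored to the procedure. This leaves open which behavioral property separates the two groups, and whether other procedures admit efficient algorithms that go beyond sorting.

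We answer both questions for arbitrary choice rules. Each buyer considers some of the products, and her purchase probabilities are an arbitrary function of their relative order. A *primacy rule* is one under which a product that moves one step forward can only gain demand, and gains it only from the product it overtakes. A *recency rule* is the mirror image. Sorting is optimal when all rules are primacy rules or all are recency rules (Theorem 1). For every other family of rules, the problem has no polynomial-time approximation scheme unless P = NP, even with two profit levels (Theorem 3). Among deterministic rules, the only easy case is therefore the one in which all buyers behave like satisficers entering from the same side.

The proof rests on a more general fact (Theorem 2). Fix finitely many product types and buyer rules, and let the seller also choose an attribute of each product, such as its price, from a finite menu. If showing each buyer her own order would raise the optimal profit in even one instance, then the problem is hard to approximate. From this we also classify the joint choice of order and assortment (Theorem 4), and of order and attributes (Theorem 5). Table 1 collects the results.

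| Seller chooses | Easy case | Optimal shelf | All other cases |
|---|---|---|---|
| Order | Only primacy rules, or only recency rules | Sorted by profit | Hard to approximate |
| Order and assortment | A full shelf, sorted in a fixed direction, is always optimal | Full and sorted | NP-hard |
| Order and attributes (finitely many types, attributes, and rules) | Condition (4) | Linear program, then a fixed priority order | NP-hard |

*Table 1: The three dichotomies.*

The closest general results concern constraint satisfaction. Guruswami et al. (2011) determine the approximability of ordering constraints under the Unique Games Conjecture, which we do not use. Bodirsky et al. (2024) classify valued constraints that depend only on order. In both works any variable may fill any place in a constraint. This fails on a shelf, where products differ in profit. Thapper and Živný (2016) classify finite-valued problems over finite domains, where there is no order to choose. Theorem 5 uses their result and extends it to typed variables that receive both a value and a position. Our model excludes rules that depend on absolute shelf positions, and it lists each product at most once.

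Section 2 introduces the rules and Section 3 treats the easy cases. Section 4 proves the general hardness theorem, Section 5 derives the main dichotomy, and Section 6 adds assortments and prices.

## 2. Lists, buyers, and order effects

**Products and lists**

Let $P$ be a finite set of products, each with a rational profit $\mu(p)>0$. A *list* is a linear order of $P$, read from left to right. We write $[k]=\{1,\dots,k\}$.

**Choice rules**

A *rule* $f$ of size $k$ has *roles* $1,\dots,k$. To each order $\sigma$ of the roles it assigns rational purchase probabilities $f_1(\sigma),\dots,f_k(\sigma)\ge 0$ with sum at most one. We write $f_S=\sum_{i\in S}f_i$. The rule is *deterministic* if under each order some role has probability one.

A *buyer* $(f;p_1,\dots,p_k)$ consists of a rule and distinct products filling its roles. A list induces an order $\sigma$ of these roles, and the buyer then yields the profit $\sum_i f_i(\sigma)\mu(p_i)$.

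The buyers of Yang and Dimitrov (2016) are of this form. A rational buyer has a single role, her favorite product. A satisficer has one role for each acceptable product and takes the first or the last of them, depending on the side from which she enters. A successive chooser has a tournament preference, scans the list, and keeps the winner of each comparison. Her choice depends only on the order of her top cycle, whose members fill the roles.

**Order effects**

Two orders are *neighbors* if they differ by exchanging two consecutive roles. We call $f$ a *primacy rule* if, whenever $\sigma'$ arises from $\sigma$ by moving $i$ ahead of its immediate predecessor $j$,

$$f_i(\sigma')-f_i(\sigma)=f_j(\sigma)-f_j(\sigma')\ge 0,\qquad f_l(\sigma')=f_l(\sigma)\ \text{ for } l\ne i,j. \tag{1}$$

A *recency rule* satisfies (1) with $\le$ in place of $\ge$. Reversing all orders exchanges the two notions, and a rule that ignores the order belongs to both classes.

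Under a primacy rule, $f_S(\sigma)$ has the same value $g(S)$ for all orders in which $S$ is an initial segment. The purchase probabilities are the successive increments of $g$, and the inequality in (1) says that $g$ is submodular. For example, suppose a buyer finds each role $i$ acceptable independently with probability $q_i$ and takes the first acceptable one. Then $g(S)=1-\prod_{i\in S}(1-q_i)$.

## 3. Problem formulation and sorted shelves

Every family $\Gamma$ of rules, finite or infinite, defines the following problem.

**Product Arrangement** (PA-$\Gamma$)

**Input.** Products with profits, buyers with rules from $\Gamma$, and a rational number $R$.

**Question.** Does some list yield a total profit of at least $R$?

Identical buyers may be repeated, and rules may be given in any form that can be evaluated in polynomial time. We call a problem *hard to approximate* if, for some $\varepsilon>0$, it is NP-hard to distinguish an optimum of at least $R>0$ from one of at most $(1-\varepsilon)R$. Such a problem is in particular NP-hard.

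The first theorem restates classical ideas for shelves. They are the greedy algorithm of Edmonds (1970) and the local characterization of strategy-proof lotteries by Gibbard (1977).

**Theorem 1** *Fix rational numbers $0<\ell<h$. For a rule $f$, the following are equivalent.*

*(a) $f$ is a primacy rule.*

*(b) For all profits, every order with non-increasing profits maximizes the profit from a buyer with rule $f$.*

*(c) Statement (b) holds for profits in $\{\ell,h\}$.*

*A deterministic rule is a primacy rule exactly when it selects the first member of a fixed set of roles. The mirror statements hold for recency rules.*

**Proof.** Assume (a). By (1), moving a product ahead of an immediate predecessor whose profit is no larger never lowers the profit. Such moves turn any order into any prescribed non-increasing one. This gives (b), which implies (c).

Assume (c). When all profits equal $\ell$, every order is optimal, so $f_{[k]}$ is constant. Now give profit $h$ to the roles in a set $S$ and $\ell$ to the others. The buyer yields $\ell f_{[k]}+(h-\ell)f_S$, and hence

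$$f_S(\sigma)\ge f_S(\tau)\quad\text{for all }\tau,\text{ whenever }S\text{ is an initial segment of }\sigma. \tag{2}$$

The orders $\sigma,\sigma'$ in (1) share all initial segments but one. By (2), they give the same probability to each shared segment. This proves the equalities in (1). The inequality follows by applying (2) to the initial segment of $\sigma'$ that ends with $i$.

Finally, let $f$ be a deterministic primacy rule, and let $S$ be the set of roles it ever selects. Given $\sigma$, let $U$ be the initial segment that ends with the first member $i$ of $S$. Some order has $f_U=1$, so $f_U(\sigma)=1$ by (2). Thus $i$ is selected. The converse is immediate from (1). ∎

## 4. Personalized shelves and hardness

We now allow the seller further decisions. A *scheme* consists of finite sets $T$ of product *types*, $A$ of *modes*, and $\Phi$ of *payoff functions*. A mode may be a price, a promotion, or the decision not to list the product.

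Each $\varphi\in\Phi$ has roles $1,\dots,k$ with prescribed types $t_1,\dots,t_k$. It assigns a rational value $\varphi(a,\sigma)\in[0,1]$ to every *view* $(a,\sigma)$, where $a\in A^k$ and $\sigma$ is an order of the roles. The upper bound of one is only a normalization.

An *instance* consists of typed products and buyers. A buyer is a payoff function whose roles are filled by distinct products of the prescribed types. A *design* consists of a mode for each product and a list. It shows each buyer a view, and its value is the sum of the resulting payoffs.

**Shelf Design** (SD-$\Phi$)

**Input.** An instance $I$ and a rational number $R$.

**Question.** Is the largest value $\mathrm{OPT}(I)$ of a design at least $R$?

After scaling, PA-$\Gamma$ with finitely many rules and profit levels is the case in which the types are the profit levels and there is one mode.

Let $\varphi^*(a)=\max_\sigma\varphi(a,\sigma)$. Let $\mathrm{OPT}^*(I)$ be the maximum, over mode assignments, of the sum of the buyers' values $\varphi^*$. This is what the seller could earn with common modes and a personal list for each buyer. Clearly $\mathrm{OPT}\le\mathrm{OPT}^*$.

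**Theorem 2** *If a scheme has an instance $I$ with $\mathrm{OPT}(I)<\mathrm{OPT}^*(I)$, then SD-$\Phi$ is hard to approximate.*

Call a view $(a,\sigma)$ of $\varphi$ *enforceable* if there is an instance, its *gadget*, with distinct *terminal* products of types $t_1,\dots,t_k$ such that:

- (E1) some optimal design shows the view $(a,\sigma)$ on the terminals;
- (E2) under every optimal design, $\varphi$ takes the value $\varphi(a,\sigma)$ on the terminals.

A *switch* is a pair of enforceable views $(a,\sigma)$ and $(a,\sigma')$ of the same function, with neighboring orders and different values. Theorem 2 follows at once from Lemmas 1 and 2 below.

Both proofs fix a tuple $F$ of products in all roles of $\varphi$ except two. Under a given design, we write $\varphi[x,y]$ for the value of $\varphi$ when $x$ and $y$ fill these two roles. The *class* of a product outside $F$ consists of its mode and the number of members of $F$ that precede it. There are at most $C=k_{\max}|A|$ classes, where $k_{\max}$ is the largest number of roles in the scheme. Within a design, $\varphi[x,y]$ is determined by the classes of $x$ and $y$ and by which of them comes first.

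**Lemma 1** *If a scheme has a switch, then SD-$\Phi$ is hard to approximate.*

**Proof.** Name the exchanged roles $1$ and $2$ so that the view with $1$ first has value $\alpha$ and the other view has value $\beta<\alpha$. Let $J_\alpha$ and $J_\beta$ be their gadgets. Choose $\gamma>0$ such that every non-optimal design of either gadget loses at least $\gamma$.

Let $\iota(G)$ denote the independence number of a graph $G$. By Berman and Karpinski (1999), there is a $\delta>0$ for which the following task is NP-hard. Given a number $r\le n$ and an $n$-vertex graph $G=(V,E)$ of maximum degree three, distinguish $\iota(G)\ge r$ from $\iota(G)\le r-\delta n$. We may delete isolated vertices, so $n/2\le|E|\le 3n/2$.

The construction starts from Karp's (1972) reduction to feedback arc set. A gadget enforces only a value, and may allow unintended orders and modes. We therefore use many copies of the graph, called *windows*, which check one another. Fix integer constants

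$$K=2C^4,\qquad M\ge\frac{3K+1}{(\alpha-\beta)\delta},\qquad W\ge\frac{36M}{\gamma}.$$

*Products.* Take a tuple $F$ for the roles $3,\dots,k$. For each vertex $v$ and window $s\in[M]$, take products $x_v^s$ and $y_v^s$ of types $t_1$ and $t_2$.

*Buyers.* For each $v$ and $s$, take $n$ *test buyers* $(\varphi;x_v^s,y_v^s,F)$. In addition, declare the following pairs to be *links*, each with a target value.

- For each edge $uv$ and window $s$, the *inner links* $(x_u^s,y_v^s)$ and $(x_v^s,y_u^s)$ have target $\beta$.
- For all $u,v\in V$ and $s\ne t$, the *outer link* $(x_u^s,y_v^t)$ has target $\alpha$ if $s<t$, and $\beta$ if $s>t$.

To each link $(x,y)$, attach copies of the gadget for its target, with terminals $x,y,F$ and all other products new. Use $Wn$ copies for an inner link and $W$ copies for an outer link. Let $R_0$ be the sum of the optimal values of all gadget copies, and set

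$$R=R_0+nM\bigl(\beta n+(\alpha-\beta)r\bigr).$$

The numbers of products and buyers, and $R$ itself, are $O(n^2)$.

($\Rightarrow$) Let $S$ be an independent set of size at least $r$. Assign modes according to $a$, and order $F$ as in the switch. In the place occupied by roles $1$ and $2$, list the windows $1,\dots,M$ one after another. Within each window, list four groups in the order

$$\{y_v:v\notin S\},\quad\{x_v:v\in S\},\quad\{y_v:v\in S\},\quad\{x_v:v\notin S\}.$$

Since $S$ is independent, $y_v$ precedes $x_u$ whenever $uv\in E$. Thus every link shows the view belonging to its target. By (E1), we can insert the remaining products of each gadget copy and choose their modes so that the copy is optimal. The test buyers of $v$ pay $\alpha$ if $v\in S$, and $\beta$ otherwise. The value is therefore at least $R$.

($\Leftarrow$) Suppose that $\iota(G)\le r-\delta n$, and fix any design. A link $(x,y)$ is *broken* if $\varphi[x,y]$ differs from its target. Let $b_1$ and $b_2$ count the broken inner and outer links. By (E2), the gadgets yield at most $R_0-\gamma W(nb_1+b_2)$.

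Call an edge $uv$ *sound* in window $s$ if the test values $\varphi[x_u^s,y_u^s]$ and $\varphi[x_v^s,y_v^s]$ both lie in $\{\alpha,\beta\}$ and are not both $\alpha$.

**Claim** Select one edge in each window, together with the four products of its endpoints. If no link between selected products is broken, then at most $K$ selected edges are unsound.

**Proof of the Claim.** Write the selected products of a window as $x_1,y_1,x_2,y_2$, and call the tuple of their classes its *signature*. There are at most $C^4$ signatures. It suffices to show that a selected edge is sound whenever its signature also occurs in an earlier and in a later window. Mark the corresponding products of those two windows by $-$ and $+$, respectively.

For $i,j\in\{1,2\}$, the outer links give $\varphi[x_i^-,y_j]=\alpha$ and $\varphi[x_i^+,y_j]=\beta$. Since $x_i^-$ and $x_i^+$ have the same class, $y_j$ lies between them. Thus, for the classes of $x_i$ and $y_j$, one relative order has value $\alpha$ and the other has value $\beta$. In particular, both test values lie in $\{\alpha,\beta\}$.

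Call $(i,j)$ *positive* if the value $\alpha$ is obtained with the $x$-product first. By the previous paragraph, $(i,j)$ is positive exactly when $x_i^-$ precedes $x_i^+$. This does not depend on $j$. Likewise, $\varphi[x_i,y_j^+]=\alpha$ and $\varphi[x_i,y_j^-]=\beta$, so $(i,j)$ is positive exactly when $y_j^-$ precedes $y_j^+$. This does not depend on $i$. Hence either all four pairs are positive or none is.

Suppose that both test values equal $\alpha$. The inner links give $\varphi[x_2,y_1]=\varphi[x_1,y_2]=\beta$. If all pairs are positive, then each term of $x_1,y_1,x_2,y_2,x_1$ precedes the next. If none is positive, then each term follows the next. Both are impossible, which proves the claim.

Let $\nu$ count the unsound edges over all windows. Select the edges independently and uniformly at random. Both products of a given inner link are selected with probability $1/|E|$. For an outer link, the probability is at most $(3/|E|)^2$. By the claim, the expected number of unsound selected edges satisfies

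$$\frac{\nu}{|E|}\le K+M\left(\frac{b_1}{|E|}+\frac{9b_2}{|E|^2}\right).$$

The bounds on $|E|$ now give

$$2n\nu\le 3Kn^2+36M(nb_1+b_2). \tag{3}$$

In each window, consider the vertices that lie on no unsound edge. Their test values belong to $\{\alpha,\beta\}$, and those with value $\alpha$ form an independent set. There are at most $2\nu$ other vertices over all windows, each with test value at most one. So the test buyers yield at most $nM\bigl(\beta n+(\alpha-\beta)\iota(G)\bigr)+2n\nu$.

Adding the gadgets and using (3), we find that the design has value at most

$$R-M(\alpha-\beta)\delta n^2+3Kn^2-(\gamma W-36M)(nb_1+b_2)\le R-n^2.$$

Since $R=O(n^2)$, the lemma follows. ∎

The next proof combines a Ramsey argument, in the spirit of Bodirsky and Pinsker (2011), with averaging over scales as in Guruswami et al. (2011).

**Lemma 2** *If a scheme has no switch, then $\mathrm{OPT}(I)=\mathrm{OPT}^*(I)$ for every instance $I$.*

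**Proof.** We first find a supply of enforceable views. For a finite set $Q$ of typed products, let $\mathcal B$ be the set of all possible buyers on $Q$. Let $\pi(X)\in\mathbb Q^{\mathcal B}$ be the vector of their payoffs under a design $X$.

**Claim** For every design $X$ there is a random design $Y$ such that $\mathbb E\,\pi(Y)\ge\pi(X)$ coordinatewise, and every view that $Y$ shows to a buyer in $\mathcal B$ is enforceable.

**Proof of the Claim.** Consider the rational polyhedron

$$\Pi=\operatorname{conv}\{\pi(Z):Z\text{ a design on }Q\}-\mathbb R_{\ge0}^{\mathcal B}.$$

It contains no line, so $\pi(X)$ is dominated by a convex combination of its vertices. Each vertex has the form $\pi(Y)$ and is the unique maximizer over $\Pi$ of a linear function with nonnegative integer coefficients. Use these coefficients as multiplicities of buyers. In the resulting instance, $Y$ is optimal and every optimal design has payoff vector $\pi(Y)$. This instance is thus a gadget for every view shown by $Y$, which proves the claim.

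Let $I$ have product set $P$, and let the mode assignment $m$ attain $\mathrm{OPT}^*(I)$. Fix $\eta>0$, and choose an integer $d$ with $2^d\ge|P|$ and $2(C+1)/\sqrt d\le\eta$.

For a large $N$, put $Q=P\times[N]$, where $(p,i)$ has the type of $p$. Let $X$ give $(p,i)$ the mode $m(p)$ and list the products by non-decreasing index $i$. Take $Y$ from the claim.

For a buyer $b=(\varphi;p_1,\dots,p_k)$ of $I$ and distinct indices $\mathbf i=(i_1,\dots,i_k)$, let $e_b(\mathbf i)$ be the expected payoff of $(\varphi;(p_1,i_1),\dots,(p_k,i_k))$ under $Y$. The *pattern* of $\mathbf i$ orders the roles by increasing index. If this pattern is $\sigma$, then $e_b(\mathbf i)\ge\varphi(a_b,\sigma)$, where $a_b=(m(p_1),\dots,m(p_k))$.

For each $b$, color every $k$-subset of $[N]$ by the numbers $\lfloor e_b(\mathbf i)/\eta\rfloor$ of its $k!$ arrangements. The number of colors does not depend on $N$. For large $N$, Ramsey's theorem gives a set $H$ of $2^d+k_{\max}$ indices that is monochromatic for every $b$. On tuples from $H$ with a common pattern, $e_b$ then varies by at most $\eta$.

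We next compare neighboring patterns $\sigma$ and $\sigma'$ for a fixed $b$. Say that they exchange roles $1$ and $2$. Fix indices from $H$ for the other roles, and call the resulting products $F$. We can leave a block $S$ of $2^d$ consecutive members of $H$ for roles $1$ and $2$, so that indices $s,t\in S$ give pattern $\sigma$ if $s<t$ and $\sigma'$ if $s>t$. Write $x_s=(p_1,s)$ and $y_t=(p_2,t)$.

In each realization of $Y$, the value $\varphi[x_s,y_t]$ depends only on the classes of $x_s$ and $y_t$. Indeed, two pairs with the same classes show either the same view, or views with the same modes and neighboring orders. These views are enforceable and there is no switch, so their values agree. Write this value as $\Psi_Y(c,c')$ for classes $c,c'$, and set it to zero for pairs of classes that do not occur.

Let $u_s\in\mathbb R^C$ be the indicator vector of the class of $x_s$. Let $w_t\in\mathbb R^C$ have coordinates $\Psi_Y(c,c')$, where $c'$ is the class of $y_t$. These are random vectors, and we use the inner product $\langle u,w\rangle=\mathbb E(u\cdot w)$. Then

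$$\langle u_s,w_t\rangle=\mathbb E\,\varphi[x_s,y_t],$$

and $z_s=(u_s,w_s)$ satisfies $\|z_s\|^2\le C+1$.

Halve $S$ repeatedly, $d$ times in all. For each resulting block $B$, let $z_B=(u_B,w_B)$ be the average of $z_s$ over $B$. If $B'$ and $B''$ are the lower and upper halves of $B$, then

$$\tfrac12\bigl(\|z_{B'}\|^2+\|z_{B''}\|^2\bigr)-\|z_B\|^2=\tfrac14\|z_{B'}-z_{B''}\|^2.$$

The mean of $\|z_B\|^2$ over the blocks of any one level lies in $[0,C+1]$. Hence some block satisfies $\|z_{B'}-z_{B''}\|^2\le4(C+1)/d$. For this block, the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
\bigl|\langle u_{B'},w_{B''}\rangle-\langle u_{B''},w_{B'}\rangle\bigr|
&=\bigl|\langle u_{B'}-u_{B''},w_{B''}\rangle-\langle u_{B''},w_{B'}-w_{B''}\rangle\bigr|\\
&\le\|z_{B'}-z_{B''}\|\,\|z_{B''}\|\le\eta.
\end{aligned}
$$

The two inner products on the left are averages of $e_b$ over tuples with patterns $\sigma$ and $\sigma'$, respectively. So $e_b$ differs by at most $3\eta$ between any two tuples from $H$ with neighboring patterns.

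Every pattern is at most $k^2$ exchanges away from one that maximizes $\varphi(a_b,\cdot)$. Therefore $e_b(\mathbf i)\ge\varphi^*(a_b)-3k^2\eta$ for all tuples of distinct indices from $H$.

Give the products of $I$ distinct indices from $H$, and restrict $Y$ to these copies. We obtain a random design of $I$ whose expected value falls short of $\mathrm{OPT}^*(I)$ by at most $3k_{\max}^2\eta$ per buyer. Since $\eta$ was arbitrary, the lemma follows. ∎

## 5. Priority orders and the dichotomy

It remains to describe the schemes in which personal lists never help. The *kind* of a product is the pair formed by its type and its mode. A *priority order* $\prec$ is a linear order of $T\times A$. An order of products or roles *follows* $\prec$ if earlier kinds always come first.

Let $\varphi^\prec(a)$ be the minimum of $\varphi(a,\sigma)$ over the orders that follow $\prec$. Define $\mathrm{OPT}^\prec$ like $\mathrm{OPT}^*$, with $\varphi^\prec$ in place of $\varphi^*$. Then $\mathrm{OPT}^\prec\le\mathrm{OPT}\le\mathrm{OPT}^*$.

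**Lemma 3** *If $\mathrm{OPT}=\mathrm{OPT}^*$ on all instances of a scheme, then there is a priority order with $\mathrm{OPT}^\prec=\mathrm{OPT}^*$ on all instances.*

**Proof.** There are finitely many priority orders. If each failed on some instance, then all would fail on the disjoint union of those instances. So it suffices to find an order for a single instance $I$, with $n$ products.

Among the mode assignments attaining $\mathrm{OPT}^*(I)$, let $m$ use the fewest kinds. Call the set of these kinds $Z$. For each $z\in Z$, create a *pool* of $n|Z||A|$ products with the type of $z$. An *embedding* is an injective map that sends each product of $I$ into the pool of its kind. Let $I'$ contain, for every embedding, the images of all buyers of $I$.

Suppose there are $e$ embeddings. Giving each pool the mode of its kind shows that $\mathrm{OPT}^*(I')\ge e\,\mathrm{OPT}^*(I)$. By assumption, some design of $I'$ has at least this value. Each embedding pulls that design back to a design of $I$, and the values of these pullbacks add up to its value. Hence every pullback has value exactly $\mathrm{OPT}^*(I)$.

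Keep $n|Z|$ products with a common mode in each pool. Scan them from the left until $n$ members of one pool have appeared, and select these $n$. Discard the rest of that pool and all other scanned products, and repeat. Each round costs every remaining pool fewer than $n$ members. We therefore obtain $n$ products from each pool, and the selected groups occupy disjoint intervals of the list.

The embeddings into the selected products induce one mode assignment $m'$ on $I$, constant on each kind of $m$. They induce every list in which these kinds form blocks in the order of the groups. All these designs have value $\mathrm{OPT}^*(I)$. So $m'$ attains $\mathrm{OPT}^*(I)$, and each buyer pays her value $\varphi^*$ under each of these designs.

By the choice of $m$, the assignment $m'$ does not merge two kinds. Hence the lists just described are exactly those following a suitable priority order $\prec$. This gives $\mathrm{OPT}^\prec(I)=\mathrm{OPT}^*(I)$. ∎

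**Theorem 3** *Let $\Gamma$ be any family of rules.*

*(i) If all rules in $\Gamma$ are primacy rules, then every list with non-increasing profits is optimal. If all are recency rules, then every list with non-decreasing profits is optimal.*

*(ii) Otherwise, PA-$\Gamma$ is hard to approximate. This holds with at most two rules from $\Gamma$, and with profits restricted to any two fixed rational values $0<\ell<h$.*

**Proof.** Part (i) follows by applying Theorem 1 to each buyer.

For (ii), choose $f,f'\in\Gamma$, possibly equal, such that $f$ is not a primacy rule and $f'$ is not a recency rule. Consider the scheme given by these rules, the types $\ell$ and $h$, and one mode.

Suppose that $\mathrm{OPT}=\mathrm{OPT}^*$ on all its instances. Take the order from Lemma 3 and apply it to the instances with one buyer. If it puts $h$ first, then $f$ satisfies condition (c) of Theorem 1. If it puts $\ell$ first, then $f'$ satisfies the mirror condition. Both contradict the choice of the rules. Thus some instance has $\mathrm{OPT}<\mathrm{OPT}^*$, and Theorem 2 applies. ∎

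**Corollary 1** *Product arrangement is hard to approximate, with two profit levels, in each of the following cases.*

*(a) The rules are deterministic, and it is neither true that each selects the first member of a fixed set of roles nor true that each selects the last.*

*(b) The only rule is successive choice from the left, for any fixed tournament whose top cycle has at least four members.*

*(c) The family contains a rule under which the probability of buying nothing depends on the order.*

**Proof.** Part (a) combines Theorems 1 and 3. Part (c) holds because the equalities in (1) keep $f_{[k]}$ constant.

For (b), let the top cycle have $k\ge4$ members. It is a strongly connected tournament, so it has directed cycles of lengths $k$ and $k-1$ (Moon, 1966). A directed cycle can be listed so that each member beats its predecessor and any prescribed member comes last. Using the cycle of length $k$, we see that every role can be selected. A primacy or recency rule would therefore have to select always the first role, or always the last.

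The first role is never selected, since a later one beats it. Now let $z$ be the role missed by the cycle of length $k-1$, and let $w$ beat $z$. List that cycle so that it ends with $w$, and append $z$. Then $w$ is selected although $z$ is last. ∎

Theorem 3 contains the division into easy and hard cases found by Yang and Dimitrov (2016). Successive choice on a top cycle of size three selects the last member encountered (their Lemma 1). Like satisficing, it is therefore easy with one entrance and hard with two.

The test also applies to stochastic models. Consider logit choice among at least three products, with positive attractions multiplied by positive weights for their relative positions. If neither the attractions nor the weights are all equal, then some exchange of consecutive products changes the demand for a third. This violates (1), so the problem is hard to approximate.

## 6. Assortments and prices

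Suppose first that the seller may leave products off the shelf. An *extended rule* specifies rational purchase probabilities for every order of every subset of its roles, with probability zero for absent roles. Let APA-$\Gamma$ be the version of PA-$\Gamma$ in which the rules are extended and the seller lists any subset of the products.

**Theorem 4** *For every family $\Gamma$ of extended rules, with arbitrary positive rational profits, at least one of the following holds.*

*(i) Listing all products by non-increasing profit is optimal in every instance.*

*(ii) Listing all products by non-decreasing profit is optimal in every instance.*

*(iii) APA-$\Gamma$ is NP-hard.*

**Proof.** Assume that (i) and (ii) fail. For a buyer, let $u(S)$ be the largest profit she can yield when exactly the roles in $S$ are listed. With the modes "listed" and "unlisted", $\mathrm{OPT}^*$ maximizes the sum of the values $u$ over all assortments.

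A *bonus* for a product $x$ is a collection of buyers whose other products are all new. Its *worth* is the largest sum of their values $u$ when $x$ is listed, minus the largest sum when it is not.

Every product has a bonus of positive worth. Indeed, since (i) fails, some rule selects some role with probability $c>0$ under some order. Put $x$ in that role, and fill the other roles with products of profit below $c\mu(x)$. This bonus has a single buyer, so its best value is attainable wherever $x$ stands.

*Case A* ($u(S)\le u([k])$ for all rules, profits, and sets $S$). The restrictions of the rules to full lists are neither all primacy rules nor all recency rules, since otherwise (i) or (ii) would hold. By Theorem 3, the problem with all products listed is NP-hard. It reduces to APA-$\Gamma$ by attaching to each product enough positive bonuses to force it onto the shelf.

*Case B* ($u([k])<\max_S u(S)$ for some rule and profits). Let $S$ be an inclusion-maximal maximizer of $u$, and take $i\notin S$.

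Every product $x$ now also has a bonus of negative worth. Rescale the profits so that $x$ can fill role $i$, fill the other roles with new products, and attach a positive bonus to each product in $S$. All these buyers can yield their maximum at once when $x$ is unlisted, but not when it is listed.

By repeating bonuses, and repeating all other buyers a common number of times, we can therefore add any rational multiple of the indicator that $x$ is listed to the objective of $\mathrm{OPT}^*$, up to scaling and an additive constant.

We have $u(S\cup\{i\})-u(S)<0\le u(\{i\})-u(\emptyset)$. Adding the members of $S$ one at a time, we find a set $U\subseteq S$ and a role $j\in S\setminus U$ with

$$\Delta=u(U\cup\{i\})+u(U\cup\{j\})-u(U\cup\{i,j\})-u(U)>0.$$

The quantity $\Delta$ is continuous and homogeneous in the profits. So there is an open interval of profit ratios such that any two products with a ratio in it can fill roles $i$ and $j$ of a buyer with $\Delta>0$. Fill her other roles with new products of suitable profits. Use linear terms to force exactly those in $U$ to be listed, and to cancel the linear part in the two given products. What remains is a penalty $\Delta$, charged exactly when both are listed.

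Choose a rational $s>0$ and an integer $e\ge1$ such that $s^e$ and $s^{e+1}$ both lie in the interval. For this, take $\rho$ in the interval, $e$ large, and $s$ close to $\rho^{1/e}$.

Given a graph $G=(V,E)$, replace each edge by a path with $2e+1$ edges. The new graph $G'$ satisfies $\iota(G')=\iota(G)+e|E|$. Make its vertices products, and give the original vertices profit one. Along each path, multiply the profit $e+1$ times by $s^e$ and then divide it $e$ times by $s^{e+1}$, which returns it to one.

Each edge of $G'$ can now carry a penalty. Reward each listed vertex by the smallest penalty $\Delta_0$. Unlisting an endpoint of a penalized edge never lowers the objective, so the maximum is $\Delta_0\,\iota(G')$, up to scaling and a known constant.

Thus deciding whether $\mathrm{OPT}^*\ge R$ is NP-hard. The construction uses a fixed finite set of rules and profit levels, so it takes place in one scheme. If $\mathrm{OPT}=\mathrm{OPT}^*$ throughout that scheme, then (iii) follows. Otherwise, (iii) follows from Theorem 2. ∎

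For general schemes, choosing the modes can be a nontrivial but tractable task. Let $g=(g_t)_{t\in T}$ be a family of commutative operations $g_t:A^2\to A$. For mode vectors $a,a'$ of a payoff function, let $g(a,a')$ have coordinates $g_{t_i}(a_i,a_i')$.

**Theorem 5** *Fix a scheme with finitely many types, modes, and payoff functions. Suppose that some priority order $\prec$ and some probability distribution over such families $g$ satisfy*

$$\mathbb E\,\varphi^\prec\bigl(g(a,a')\bigr)\ge\tfrac12\bigl(\varphi^*(a)+\varphi^*(a')\bigr)\quad\text{for all }\varphi,a,a'. \tag{4}$$

*Then an optimal design can be found in polynomial time, by choosing the modes through linear programming and listing the products according to $\prec$. Otherwise, SD-$\Phi$ is NP-hard.*

For each priority order, (4) is a finite linear system, so the criterion is decidable. The proof uses two published results about a finite set $D$.

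**Fact 1** (Kolmogorov et al., 2015; Thapper and Živný, 2016). Fix finitely many rational-valued functions on powers of $D$, and consider maximizing a sum of them applied to variables. Suppose that some random commutative operation $G:D^2\to D$, applied coordinatewise, satisfies $\mathbb E\,\psi(G(x,y))\ge\frac12(\psi(x)+\psi(y))$ for all these functions $\psi$ and all $x,y$. Then linear programming finds an optimal assignment in polynomial time. Otherwise, the problem is NP-hard.

**Fact 2** (Bulatov et al., 2005; Barto and Kozik, 2012). Let $\mathcal R$ be a nonempty relation on $D$, and let $q>|D|$ be prime. Suppose that no operation $c:D^q\to D$ satisfying $c(x_1,\dots,x_q)=c(x_2,\dots,x_q,x_1)$ preserves $\mathcal R$ when applied coordinatewise. Then satisfiability of conjunctions of $\mathcal R$-constraints is NP-hard.

**Proof of Theorem 5.** Let $D=A^T$. We regard $\varphi^\prec$ and $\varphi^*$ as functions on $D^k$, with role $i$ reading coordinate $t_i$.

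A *formula* is a sum of terms $\varphi(v_1,\dots,v_k)$, where a variable may be repeated within a term. Its values $\mathrm{OPT}^\prec$ and $\mathrm{OPT}^*$ are maxima over assignments to $D$. Every instance is a formula. Conversely, a formula without repetitions within terms becomes an instance when each variable is replaced by one product of each type.

Assume (4). Taking $a=a'$ shows that $\mathrm{OPT}^\prec\ge\mathrm{OPT}^*$, so the three optima coincide. Since $\varphi^*\ge\varphi^\prec$, the functions $\varphi^\prec$ meet the condition of Fact 1. We can thus find modes attaining $\mathrm{OPT}^\prec$. Any list following $\prec$ completes them to an optimal design.

For the converse, we show that either SD-$\Phi$ is NP-hard or (4) holds. By Theorem 2 and Lemma 3, we may assume that some $\prec$ gives $\mathrm{OPT}^\prec=\mathrm{OPT}=\mathrm{OPT}^*$ on all instances.

Fix a prime $q>\max(|D|,k_{\max})$. For a formula $J$, let $J'$ have variables $(v,i)$ with $i\in\mathbb Z_q$. Replace each term $\varphi(v_1,\dots,v_k)$ by the $q$ terms

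$$\varphi\bigl((v_1,i+1),\dots,(v_k,i+k)\bigr),\qquad i\in\mathbb Z_q.$$

Then $J'$ has no repetitions within terms. Assignments that do not depend on $i$ show that $\mathrm{OPT}^\prec(J')\ge q\,\mathrm{OPT}^\prec(J)$, and likewise for $\mathrm{OPT}^*$.

*Case A* ($\mathrm{OPT}^\prec(J')>q\,\mathrm{OPT}^\prec(J)$ for some $J$). Let $\mathcal R$ be the relation formed by the assignments attaining $\mathrm{OPT}^\prec(J')$, and let $r$ be its arity. It is invariant under the shift $i\mapsto i+1$, but the shift fixes none of its members. An operation $c$ as in Fact 2, applied to the $q$ shifts of a member, produces an assignment that the shift fixes. So no such operation preserves $\mathcal R$, and satisfiability of $\mathcal R$-constraints is NP-hard.

It stays NP-hard when each constraint has distinct variables. To see this, replace each variable by $r|D|$ copies and impose each constraint on all choices of distinct copies. A solution of the original system extends to the copies. Conversely, in any solution of the new system, $r$ copies of each variable agree, and their values solve the original system.

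Now replace each constraint by a copy of $J'$. The system is satisfiable exactly when all copies can attain $\mathrm{OPT}^\prec(J')$ at once. Since $\mathrm{OPT}=\mathrm{OPT}^\prec$ on instances, SD-$\Phi$ is NP-hard.

*Case B* ($\mathrm{OPT}^\prec(J')=q\,\mathrm{OPT}^\prec(J)$ for all $J$). The map $J\mapsto J'$ reduces the problem of Fact 1, for the functions $\varphi^\prec$, to SD-$\Phi$. We may therefore assume that a random operation $G$ as in Fact 1 exists. Moreover, every formula satisfies

$$q\,\mathrm{OPT}^*(J)\le\mathrm{OPT}^*(J')=\mathrm{OPT}^\prec(J')=q\,\mathrm{OPT}^\prec(J).$$

Apply this to the formula with variable set $A$ in which each term $\varphi(a_1,\dots,a_k)$ has an arbitrary multiplicity $w(\varphi,a)$. Assigning to each variable its own mode in every coordinate shows that $\mathrm{OPT}^*\ge\sum w(\varphi,a)\varphi^*(a)$. Hence some map $H:A\to D$ satisfies

$$\sum_{\varphi,a}w(\varphi,a)\bigl[\varphi^\prec(H(a))-\varphi^*(a)\bigr]\ge0,$$

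where $H$ acts on each entry of $a$. By the minimax theorem, there is a random map $H$ with $\mathbb E\,\varphi^\prec(H(a))\ge\varphi^*(a)$ for all $\varphi$ and $a$.

Draw $G$ and $H$ independently. For modes $x,y\in A$, let $g_t(x,y)$ be coordinate $t$ of $G(H(x),H(y))$. These operations are commutative and satisfy (4). ∎

As an example, let each product have zero cost and a price of $1$ or $2$. Some buyers consider one product and have a reservation price of $1$ or $2$. The others compare two products. They buy each with probability $\lambda+\kappa\cdot(\text{other price}-\text{own price})$, with an extra probability $\theta$ for the one listed first. The parameters are fixed rationals with $0\le\kappa\le\lambda$ and $0\le\theta\le1-2\lambda$.

Listing expensive products first is best for every buyer. At prices $a_1,a_2$, a comparing buyer then yields

$$\left(\lambda+\tfrac\theta2\right)(a_1+a_2)+\left(\tfrac\theta2-\kappa\right)\mathbf 1[a_1\ne a_2].$$

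If $\theta\le2\kappa$, the seller faces a minimum cut problem. If $\theta>2\kappa$, single-product buyers can cancel the linear part, which leaves a maximum cut problem. Unless P = NP, this seller's task is therefore tractable exactly when the primacy effect is at most twice the price sensitivity.
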